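\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers

\title{Aria Without Unique Writes Is an Optimal Pairwise Commit Rule on Fair Workloads}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Pairwise Commit Rules}

\authorrunning{Claude}
\Copyright{Claude}

\ccsdesc[500]{Information systems~Database transaction processing}
\ccsdesc[300]{Theory of computation~Distributed algorithms}

\keywords{Serializability, Concurrency Control, Commit Rate, One-Round Algorithms, Acyclic Sets}

\newcommand{\Aria}{\textsf{Aria}\ensuremath{^{\circ}}}
\newcommand{\Pivot}{\textsf{Pivot}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\begin{document}

\maketitle

\begin{abstract}
Hoshino et al.\ proved that the Aria protocol stays serializable when its unique-write constraint is removed. We ask whether the rule that remains can be improved. We compare it with all \emph{pairwise} rules: transactions draw independent random identifiers, each decides in one round from the identifiers and directions of its read-write conflicts, and the outcome must be serializable on every batch. On \emph{fair} workloads, where the directions of a transaction's one-way conflicts behave like fair coins, no pairwise rule has a higher commit rate. This holds exactly, at every batch size and contention level, and it covers uniform access with any fixed transaction shape. On an arbitrary batch, no pairwise rule raises any transaction's commit probability by a factor above $7/5$. Small gains do occur without fairness.

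Large gains are possible outside the pairwise class. We give a one-round rule that uses only Aria's reservation tables and commits everything Aria commits. On uniform workloads of reads and blind writes, with a fixed transaction shape, $K\to\infty$ items and batches much larger than $K\log K$, its commit rate converges to the positive offline optimum, while the rate of every pairwise rule tends to zero.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Aria~\cite{Aria} runs a batch of transactions against one snapshot and then lets each transaction decide whether to commit. The decisions take a single round, since no transaction waits for the outcome of another. The price is that some transactions abort although they could have been serialized.

Hoshino et al.~\cite{CV} used their CV-rules to identify the transaction order behind Aria and to show that one of its two checks, the unique-write constraint, is not needed for serializability. We write \Aria{} for the rule that remains. It aborts a transaction exactly when the transaction both reads an item written by a predecessor and writes an item read by a predecessor. Their framework establishes soundness and leaves commit rates open. Now that one check has been removed, how much is left to gain? Could some other one-round rule commit more?

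We first answer this for \emph{pairwise} rules, which see the random identifiers of the conflicting transactions and the direction of each conflict. These are the one-round randomized algorithms on the conflict graph. They may use any amount of computation and need not resemble timestamp ordering. We prove that none of them beats \Aria{} when conflict directions are unbiased, as they are under uniform access.

The usual way to bound a one-round algorithm is to exhibit an instance that looks the same locally but has no large solution. Here that instance would be a random tournament, and every tournament on $N$ vertices has an acyclic set of more than $\log_2 N$ vertices. We show that a one-round rule nevertheless selects fewer than three vertices in expectation. The exact maximum is $3-2^{2-N}$, and \Aria{} attains it. The bound holds even for rules that only have to avoid cycles of length at most three.

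The theorem also shows where to look for an improvement. Several conflicts may arise from the same data item, and a pairwise rule cannot see this. Aria's reservation tables already contain enough information to exploit it.

Our contributions are the following.
\begin{itemize}
\item \textbf{Exact optimality.} On every fair workload, \Aria{} maximizes the commit probability of each transaction among sound pairwise rules (\cref{thm:main}).
\item \textbf{Arbitrary batches.} On every batch and for every transaction, \Aria{} is within a factor $7/5$ of every sound pairwise rule (\cref{thm:arbitrary}). The factor cannot be replaced by $1$ (\cref{prop:beaten}).
\item \textbf{A better non-pairwise rule.} The rule \Pivot{} is sound and commits a superset of what \Aria{} commits, from the same tables (\cref{thm:pivot-sound}). On uniform workloads of reads and blind writes with many items and very high contention, it asymptotically matches the best offline choice (\cref{thm:pivot-rate}).
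\end{itemize}

\Cref{sec:background} sets up the model. \Cref{sec:fair} proves optimality on fair workloads, and \cref{sec:arbitrary} treats arbitrary batches. \Cref{sec:pivot} presents \Pivot{}. \Cref{sec:related} discusses earlier work and the origin of our techniques, and \cref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\subsection{Batches and Conflict Graphs}

A \emph{batch} is a finite set of transactions, each with a read set $R_t$ and a write set $W_t$ of data items. All reads are from a snapshot, represented by an initial transaction $t_0$. The \emph{conflict graph} has an arc $u\to v$ if $u\ne v$ and $R_u\cap W_v\ne\emptyset$. Every finite loopless digraph is a conflict graph, as one sees by using a separate item for each arc.

\begin{theorem}[CV-rules~\cite{CV}]
A history is serializable if and only if some strict partial order $\prec$ with minimum $t_0$ has the following two properties whenever $t_i$ reads $x$ from $t_j$. First, $t_j\prec t_i$ (C-rule). Second, each writer $t_k\notin\{t_i,t_j\}$ of $x$ satisfies $t_k\prec t_j$ or $t_i\prec t_k$ (V-rule).
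\end{theorem}

In a batch we always have $t_j=t_0$. The C-rule is then automatic, and the V-rule requires $u\prec v$ for each arc $u\to v$ between committed transactions. So a set of committed transactions is serializable if and only if it induces an acyclic subgraph.

We call $u$ a \emph{mutual neighbor} of $t$ if both $u\to t$ and $t\to u$. It is an \emph{in-neighbor} if only $u\to t$ holds, and an \emph{out-neighbor} if only $t\to u$ holds. A transaction has \emph{type} $(a,b,m)$ if it has $a$ in-neighbors, $b$ out-neighbors and $m$ mutual neighbors.

\subsection{Pairwise Rules}

Each transaction $t$ draws an independent \emph{ticket} $\tau(t)$, uniform in $(0,1)$. The ticket serves as its identifier and as its source of randomness. Consecutive identifiers are considered in \cref{sec:identifiers}.

\begin{definition}[Pairwise Rule]
A \emph{pairwise rule} is a Borel function that decides whether a transaction commits from its \emph{view}. The view consists of its own ticket and the three sets of tickets of its in-neighbors, out-neighbors and mutual neighbors. The rule is \emph{sound} if, on every batch, it almost surely commits no directed cycle. It is \emph{weakly sound} if, on every batch, it almost surely commits no directed cycle of length two or three.
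\end{definition}

The probability that a pairwise rule $f$ commits a transaction depends only on the transaction's type. We denote it by $P_f(a,b,m)$. A rule may be tuned to a workload, but it must be sound on all batches.

\subsection{Aria Without Unique Writes}

A transaction $t$ has a \emph{RAW dependency} if $t\to u$ for some $u$ with a smaller ticket. It has a \emph{WAR dependency} if $u\to t$ for some $u$ with a smaller ticket. \Aria{} aborts $t$ if and only if it has both. This rule is pairwise. It is sound because the transaction with the largest ticket on any cycle aborts.

A transaction of type $(a,b,m)$ with ticket $\tau$ commits with probability $\psi_{a,b}(\tau)(1-\tau)^m$, where
\[
\psi_{a,b}(\tau)=1-\bigl(1-(1-\tau)^a\bigr)\bigl(1-(1-\tau)^b\bigr).
\]
The function $\psi_{a,b}$ is nonincreasing. Integrating over $\tau$ gives the commit probability
\begin{equation}
\label{eq:alpha}
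\alpha(a,b,m)=\frac1{a+m+1}+\frac1{b+m+1}-\frac1{a+b+m+1}.
\end{equation}
This expression is known from the lower bound of Akbari et al.\ on acyclic sets in digraphs~\cite{AGJS,AFH}. If $A$ has the binomial distribution $\mathrm{Bin}(k,\frac12)$, then
\begin{equation}
\label{eq:fair-alpha}
\Ex\,\alpha(A,k-A,0)=\int_0^1\Bigl(2(1-\tau/2)^k-(1-\tau)^k\Bigr)\,d\tau=\frac{3-2^{1-k}}{k+1}.
\end{equation}

\subsection{Workloads}

A \emph{workload} is a random batch on a fixed set of $n$ transactions, independent of the tickets. The \emph{commit rate} of a rule is the expected fraction of the batch that it commits.

\begin{definition}[Fair Workload]
A workload is \emph{fair} if the type $(A,B,M)$ of each transaction has the following property: given $A+B=k$ and $M=m$, the variable $A$ has distribution $\mathrm{Bin}(k,\frac12)$.
\end{definition}

\begin{example}
Take any digraph, keep its mutual pairs, and reorient its other arcs by independent fair coins. The resulting workload is fair.
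\end{example}

\begin{example}[Uniform Workloads]
\label{ex:uniform}
Fix $K$ items and a shape $(\ell_r,\ell_w,\ell_{rw})$. Each transaction independently chooses three disjoint sets of these sizes, uniformly at random. It reads the first set, blindly writes the second, and both reads and writes the third.

Given the choices of $t$, the other transactions are related to $t$ independently of each other. By the symmetry of the items, the probability of each kind of relation does not depend on the choices of $t$. Exchanging two transactions shows that in-neighbors and out-neighbors have the same probability. Hence every uniform workload is fair.
\end{example}

\section{Optimality on Fair Workloads}
\label{sec:fair}

\subsection{Main Theorem}

\begin{theorem}[Exact Optimality]
\label{thm:main}
On a fair workload, no weakly sound pairwise rule commits any transaction with higher probability than \Aria{} does.
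\end{theorem}

In a uniform workload, let $p$ be the probability that one given transaction is an in-neighbor of another, and let $\mu$ be the probability that the two are mutual neighbors. Summing the commit probability of \Aria{} over the ranks of the tickets gives the optimum in closed form.

\begin{corollary}
\label{cor:uniform}
On a uniform workload, the largest expected number of transactions committed by a sound pairwise rule is
\[
\sum_{j=0}^{n-1}\Bigl(2(1-p-\mu)^j-(1-2p-\mu)^j\Bigr).
\]
\end{corollary}

The proof of \cref{thm:main} has three steps. We summarize a rule by the two-arc paths whose middle transaction it can commit. We then solve a finite extremal problem about such paths. Finally, we convert its solution into a bound on commit probabilities, mutual neighbors included.

\subsection{Admissible Turns}

Fix a pairwise rule $f$.

\begin{definition}[Admissibility and Tolerance]
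A triple of tickets $(\tau^-,\tau,\tau^+)$ is an \emph{admissible turn} if, for some type, a transaction of that type with ticket $\tau$, an in-neighbor with ticket $\tau^-$ and an out-neighbor with ticket $\tau^+$ commits with positive probability over the remaining tickets. Similarly, $\tau$ \emph{tolerates} $\tau'$ if, for some type, a transaction of that type with ticket $\tau$ and a mutual neighbor with ticket $\tau'$ commits with positive probability.
\end{definition}

A \emph{closed walk} on a set $V$ is a cyclic sequence of at least three elements of $V$ in which any three consecutive entries are distinct. Its \emph{turns} are its triples of consecutive entries. Entries that are further apart may coincide.

\begin{lemma}
\label{lem:turns}
Let $\tau_1,\dots,\tau_N$ be independent tickets. The following statements hold almost surely.
\begin{enumerate}
\item If a transaction commits, its ticket tolerates those of all its mutual neighbors, and every turn formed by an in-neighbor, the transaction and an out-neighbor is admissible.
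\item If $f$ is weakly sound, no two of the $\tau_i$ tolerate each other, and every closed walk of length three on them has an inadmissible turn.
\item If $f$ is sound, every closed walk on the $\tau_i$ has an inadmissible turn.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement~1 follows from the definition and Fubini's theorem.

Suppose that, with positive probability, all turns of a closed walk on $L$ \emph{distinct} independent tickets are admissible. There are countably many types, so we can fix a witnessing type for each position and keep the probability positive. Form a directed $L$-cycle, and give each of its vertices private additional neighbors so that it has its witnessing type. Given the tickets on the cycle, the $L$ decisions are independent. On the event under consideration, each of them is a commit with positive probability. Thus $f$ commits an $L$-cycle with positive probability. The same construction on a mutual pair applies to two tickets that tolerate each other. This proves statement~2, and it proves statement~3 for walks without repetitions.

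Now consider any closed walk on the indices $1,\dots,N$ whose turns are all admissible with positive probability. If an index $j$ is repeated, replace one of its occurrences by a new index $j'$ with an independent ticket. Condition on all tickets other than $\tau_j$ and $\tau_{j'}$. Let $E$ be the set of values of $\tau_j$ that make all turns of the old walk admissible, and let $|E|$ be its measure. No turn contains two occurrences of $j$. Hence all turns of the new walk are admissible whenever $\tau_j,\tau_{j'}\in E$. This has probability $\Ex|E|^2\ge(\Ex|E|)^2>0$. Iterating removes all repetitions, which contradicts the previous paragraph if $f$ is sound. Since there are countably many closed walks, statement~3 follows.
\end{proof}

\subsection{Counting Feasible Splits}

Let $V$ be a set of $N\ge1$ elements, and let $F$ be a set of \emph{forbidden} ordered triples of distinct elements.

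\begin{definition}[Feasible Split]
A \emph{split} is a pair $(v,I)$ with $v\in V$ and $I\subseteq V\setminus\{v\}$. It is \emph{feasible} if there is no $(u,v,w)\in F$ with $u\in I$ and $w\notin I$.
\end{definition}

A split describes a view of $v$ in a tournament: $I$ is the set of in-neighbors, and all other elements are out-neighbors.

\begin{theorem}[Split Bound]
\label{thm:splits}
Suppose that, for all distinct $u,v,w\in V$, at least one of $(u,v,w)$, $(v,w,u)$ and $(w,u,v)$ is forbidden. Then there are at most $3\cdot2^{N-1}-2$ feasible splits.
\end{theorem}

\begin{proof}
We charge the feasible splits to nonempty subsets of $V$. Each subset will be charged at most twice, and fewer than half of them will be charged twice. Fix an arbitrary linear order on $V$.

\smallskip\noindent\textbf{Encoding.}
For $v\in V$, let $H_v$ be the digraph on $V\setminus\{v\}$ with an arc from $u$ to $w$ whenever $(u,v,w)\in F$. The split $(v,I)$ is feasible exactly when no arc of $H_v$ leaves $I$. Call the least element of each strongly connected component of $H_v$ a \emph{leader at $v$}. For $v\in X\subseteq V$, say that $v$ is \emph{free in $X$} if $H_v$ has no arc between elements of $X\setminus\{v\}$. Say that $v$ \emph{owns $X$} if, in addition, every element of $X\setminus\{v\}$ is a leader at $v$. If $v$ is free in $X$, it is free in every subset of $X$ that contains $v$.

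Let $(v,I)$ be feasible. Then $I$ is a union of components of $H_v$. Let $Y$ consist of the leaders of those components in $I$ that no arc enters from another component in $I$. There is no arc between elements of $Y$, so $v$ owns $Y\cup\{v\}$. Moreover, $I$ can be recovered as the set of elements reachable from $Y$ in $H_v$. The number of feasible splits is therefore at most the number of pairs $(v,X)$ such that $v$ owns $X$.

\smallskip\noindent\textbf{At most two owners.}
Say that a pair $e=\{u,v\}$ \emph{covers} $w$ if $w\notin e$ and both $u$ and $v$ are free in $\{u,v,w\}$. In that case neither $(u,v,w)$ nor $(w,u,v)$ is forbidden, so $(v,w,u)\in F$ by hypothesis. By symmetry, $(u,w,v)\in F$ as well. Thus $u$ and $v$ lie in the same component of $H_w$, and the larger of them is not a leader at $w$. We have shown:
\begin{equation}
\label{eq:cover}
\text{if $e$ covers $w$, then $w$ owns no set that contains $\max e$.}
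\end{equation}
Two owners of $X$ cover every other element of $X$. By \eqref{eq:cover}, no set has a third owner. Call a set \emph{double} if it has two owners.

\smallskip\noindent\textbf{A distinguished element.}
Let $X$ be double, with owners $u<v$. Let $z=z(X)$ be the least element of $V$ that $\{u,v\}$ does not cover. Since $u$ is not covered, $z\le u$. We claim that
\begin{equation}
\label{eq:toggle}
\text{a set $X'$ that agrees with $X$ above $z$ and differs from $X$ at $z$ is not double.}
\end{equation}
Note that $v\in X'$, because $v>z$. Any element of $X'\setminus\{z,u,v\}$ is either less than $z$ or belongs to $X\setminus\{u,v\}$. In both cases $\{u,v\}$ covers it, so by \eqref{eq:cover} it does not own $X'$. All owners of $X'$ thus lie in $\{z,u,v\}$.

If $z=u$, then $u\notin X'$, and only $v$ can own $X'$. Suppose that $z<u$. Then $z\notin X$, since all of $X\setminus\{u,v\}$ is covered. Hence $X'$ contains $z$, $u$ and $v$. We exclude the three possible pairs of owners.
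\begin{itemize}
\item If $u$ and $v$ own $X'$, they cover $z$, contrary to the choice of $z$.
\item If $z$ and $u$ own $X'$, they cover $v$. By \eqref{eq:cover}, $v$ owns no set containing $u$. But $v$ owns $X$.
\item If $z$ and $v$ own $X'$, they cover $u$. By \eqref{eq:cover}, $u$ owns no set containing $v$. But $u$ owns $X$.
\end{itemize}
This proves \eqref{eq:toggle}.

\smallskip\noindent\textbf{Counting.}
Map each double set $X$ to the symmetric difference $X\mathbin{\triangle}\{z(X)\}$. The image contains the larger owner of $X$, so it is nonempty. By \eqref{eq:toggle}, it is not double. Suppose that two different double sets $X_1$ and $X_2$ have the same image. Then $z(X_1)\ne z(X_2)$, say $z(X_1)<z(X_2)$. The set $X_1$ agrees with $X_2$ above $z(X_2)$ and differs from it at $z(X_2)$, which contradicts \eqref{eq:toggle}. So the map is injective, and at most $2^{N-1}-1$ of the $2^N-1$ nonempty sets are double. The number of pairs $(v,X)$ such that $v$ owns $X$ is at most $(2^N-1)+(2^{N-1}-1)$.
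\end{proof}

\begin{remark}[Random Tournaments]
Suppose that each vertex of a uniformly random tournament on $\{1,\dots,N\}$ decides from its own arcs whether to join a set, and that the set never contains a directed triangle. Forbid $(u,v,w)$ if $v$ never joins when $u\to v\to w$. The hypothesis of \cref{thm:splits} holds, because three views that agree on a triangle occur together in some tournament. Each split occurs with probability $2^{1-N}$, so the expected size of the set is at most $3-2^{2-N}$. By \eqref{eq:fair-alpha}, \Aria{} attains this value.
\end{remark}

\subsection{From Splits to Commit Probabilities}

A rule might favor one group of tickets in one-way conflicts and another group in mutual conflicts. To deal with this, we apply the split bound inside every set of tickets.

For a Borel set $S\subseteq(0,1)$ of positive measure, let $\beta_S(a,b)$ be the probability that all $ab$ turns of a transaction of type $(a,b,0)$ are admissible when all tickets are drawn uniformly from $S$. Draw $N=a+b+1$ tickets from $S$ and forbid the inadmissible triples. Let $Z_a$ be the number of feasible splits $(v,I)$ with $|I|=a$. By symmetry,
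\begin{equation}
\label{eq:beta}
\beta_S(a,b)=\frac{\Ex Z_a}{N\binom{N-1}{a}}.
\end{equation}
Since $S$ has positive measure, the almost sure statements of \cref{lem:turns} also hold for tickets drawn from $S$.

\begin{lemma}[Transfer]
\label{lem:transfer}
Let $f$ be weakly sound, let $\kappa\ge1$, and let $(A,B)$ be random numbers of in-neighbors and out-neighbors. Let $(A_s,B_s)$ be the numbers that remain when each neighbor is kept independently with probability $s$. Suppose that
\[
\Ex\,\beta_S(A_s,B_s)\le\kappa\,\Ex\,\alpha(A_s,B_s,0)
\]
for every $s\in(0,1]$ and every Borel set $S$ of measure $s$. Then $\Ex\,P_f(A,B,m)\le\kappa\,\Ex\,\alpha(A,B,m)$ for every $m\ge0$.
\end{lemma}

\begin{proof}
Let $\varphi(\tau)$ be the probability that all turns are admissible for a transaction with ticket $\tau$, $A$ in-neighbors and $B$ out-neighbors. Let $\sigma(\tau)$ be the measure of the set of tickets that $\tau$ tolerates, and let $\psi=\Ex\,\psi_{A,B}$. By \cref{lem:turns}(1) and independence,
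\[
\Ex\,P_f(A,B,m)\le\int_0^1\varphi\,\sigma^m\,d\tau,
\qquad\text{whereas}\qquad
\Ex\,\alpha(A,B,m)=\int_0^1\psi\,(1-\tau)^m\,d\tau.
\]
Let $S$ have measure $s>0$. Ignoring the neighbors whose tickets lie outside $S$ only removes conditions, so
\begin{equation}
\label{eq:major}
\int_S\varphi\,d\tau\le s\,\Ex\,\beta_S(A_s,B_s)\le\kappa s\,\Ex\,\alpha(A_s,B_s,0)=\kappa\int_0^s\psi\,d\tau.
\end{equation}
The equality holds because, under \Aria{}, a transaction with ticket below $s$ is unaffected by neighbors with tickets above $s$.

Let $\sigma_*$ be the nonincreasing rearrangement of $\sigma$. Applying \eqref{eq:major} to the sets $\{\sigma^m>\lambda\}$ and integrating over $\lambda\ge0$ gives
\[
\int_0^1\varphi\,\sigma^m\,d\tau\le\kappa\int_0^1\psi\,\sigma_*^m\,d\tau.
\]
This completes the proof for $m=0$, so let $m\ge1$.

By \cref{lem:turns}(2), tolerance holds on at most half of $S\times S$. Hence
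\[
\int_S\sigma\,d\tau\le\frac{s^2}2+s(1-s)=\int_0^s(1-\tau)\,d\tau.
\]
Taking the supremum over the sets $S$ of measure $s$ yields $\int_0^s(\sigma_*-(1-\tau))\,d\tau\le0$ for all $s$. The function $h=m\psi\sigma_*^{m-1}$ is bounded, nonnegative and nonincreasing, so its superlevel sets are initial intervals. Integrating over these sets gives $\int_0^1h\,(\sigma_*-(1-\tau))\,d\tau\le0$. Finally, by convexity of the $m$th power,
\[
\int_0^1\psi\,\bigl(\sigma_*^m-(1-\tau)^m\bigr)\,d\tau\le\int_0^1h\,\bigl(\sigma_*-(1-\tau)\bigr)\,d\tau\le0.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Fix a transaction and condition on $A+B=k$ and $M=m$. By fairness, $(A,B)$ is distributed as if each of the $k$ neighbors chose its direction by a fair coin. So, given $A_s+B_s=N-1$, the variable $A_s$ has distribution $\mathrm{Bin}(N-1,\frac12)$. By \eqref{eq:beta}, \cref{lem:turns}(2) and \cref{thm:splits}, the conditional expectation of $\beta_S(A_s,B_s)$ is
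\[
\frac{\Ex\sum_aZ_a}{N\,2^{N-1}}\le\frac{3-2^{2-N}}{N}.
\]
By \eqref{eq:fair-alpha}, the right-hand side is the conditional expectation of $\alpha(A_s,B_s,0)$. Thus \cref{lem:transfer} applies with $\kappa=1$.
\end{proof}

\subsection{Consecutive Identifiers}
\label{sec:identifiers}

A deterministic database typically numbers its transactions $1,\dots,n$. If the transactions are independent and identically distributed, this amounts to a uniformly random numbering. \Aria{} behaves as it does with tickets, but another rule could use the exact ranks. It gains little when the numbers of neighbors are small compared with $\sqrt n$.

\begin{corollary}
Consider a fair workload whose transactions are numbered $1,\dots,n$ uniformly at random. Let $g$ decide deterministically from views with numbers in place of tickets, and suppose that $g$ commits no cycle in any batch numbered $1,\dots,n$. Then $g$ commits a transaction $t$ with probability at most that of \Aria{} plus $\Ex[\Delta(\Delta+1)]/(2n)$, where $\Delta$ is the number of neighbors of $t$.
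\end{corollary}

\begin{proof}
Define a pairwise rule $f$ as follows. Replace each ticket $\tau$ in the view by $\lceil n\tau\rceil$. Abort if a number repeats, and apply $g$ otherwise. Given the batch, a repetition has probability at most $\Delta(\Delta+1)/(2n)$. Without a repetition, the numbers in the view are distributed as under a random numbering.

Suppose that $f$ commits a cycle of length two or three. Its members are pairwise adjacent. So their numbers are distinct, and no other neighbor of a member has the number of a member. Their numbered views therefore occur together in one digraph on $\{1,\dots,n\}$, where $g$ commits the cycle. This is a contradiction. Hence $f$ is weakly sound, and \cref{thm:main} applies to it.
\end{proof}

\section{Arbitrary Batches}
\label{sec:arbitrary}

Skewed access or a mixture of transaction shapes can make a workload unfair. This section bounds what a pairwise rule can gain without any assumption on the batch.

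\subsection{Approximation Theorem}

\begin{theorem}[Arbitrary Batches]
\label{thm:arbitrary}
Every sound pairwise rule $f$ satisfies $P_f(a,b,m)\le\frac75\,\alpha(a,b,m)$ for every type $(a,b,m)$.
\end{theorem}

The proof uses cycles of all lengths, through the following counterpart of \cref{thm:splits}.

\begin{lemma}[Forest Bound]
\label{lem:forest}
Let $|V|=N$ and $1\le a\le N-2$. If every closed walk on $V$ has a forbidden turn, there are at most $\binom{N+1}{a+1}-1$ feasible splits $(v,I)$ with $|I|=a$.
\end{lemma}

\begin{proof}
Form a bipartite graph on the subsets of $V$ of sizes $a$ and $a+1$. For each feasible split $(v,I)$ with $|I|=a$, join $I$ to $I\cup\{v\}$. The graph has $\binom{N+1}{a+1}$ vertices, so it suffices to show that it is a forest.

Suppose that $I_1,J_1,\dots,I_L,J_L$ is a cycle, with $J_i=I_i\cup\{v_i\}$ and indices modulo $L$. Since $I_i\subset J_{i-1}$ and $I_i\ne I_{i-1}$, we have $v_{i-1}\in I_i$. Since $I_{i+1}\subset J_i$ and $J_{i+1}\ne J_i$, we have $v_{i+1}\notin J_i$. Thus $v_{i-1},v_i,v_{i+1}$ are distinct. As $(v_i,I_i)$ is feasible, the triple $(v_{i-1},v_i,v_{i+1})$ is not forbidden. So $v_1,\dots,v_L$ is a closed walk with no forbidden turn, a contradiction.
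\end{proof}

\begin{proof}[Proof of \cref{thm:arbitrary}]
By \cref{lem:transfer} with constant $(A,B)$, it suffices to prove $\beta_S(a,b)\le\frac75\alpha(a,b,0)$ for all $a$, $b$ and $S$. If $ab=0$, then $\alpha(a,b,0)=1$ and there is nothing to prove. Otherwise put
\[
N=a+b+1,\qquad U=\binom{N+1}{a+1},\qquad Q=\binom{N-1}{a}.
\]
By \eqref{eq:alpha}, $NQ\,\alpha(a,b,0)=\binom N{a+1}+\binom Na-Q=U-Q$. Together with \eqref{eq:beta}, \cref{lem:turns}(3) and \cref{lem:forest}, this gives
\[
\frac{\beta_S(a,b)}{\alpha(a,b,0)}\le\frac{U-1}{U-Q}.
\]
For $N\ge7$ we have
\[
\frac QU=\frac{(a+1)(b+1)}{N(N+1)}\le\frac{N+1}{4N}\le\frac27,
\]
so the ratio is at most $7/5$. Up to exchanging $a$ and $b$, the remaining cases are
\[
\begin{array}{c|cccccc}
(a,b)&(1,1)&(1,2)&(1,3)&(2,2)&(1,4)&(2,3)\\\hline
(U-1)/(U-Q)&5/4&9/7&14/11&19/14&5/4&34/25
\end{array}
\]
and each value is less than $7/5$.
\end{proof}

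\subsection{The Role of Fairness}

\Cref{thm:main} is a statement about a binomial mixture of types. It cannot be proved one type at a time, even for the types with $a=b$.

\begin{proposition}
\label{prop:beaten}
If $ab\ge2$, some sound pairwise rule $f$ has $P_f(a,b,0)>\alpha(a,b,0)$.
\end{proposition}

\begin{proof}
Reversing all arcs if necessary, assume $1\le a\le b$ and $b\ge2$. Fix $s\in(0,1)$. Call a transaction \emph{late} if its ticket exceeds $1-s$, and \emph{early} otherwise. Early transactions follow \Aria{}. A late transaction commits if and only if it has no mutual neighbor, all its in-neighbors are late, and all its out-neighbors are early.

Consider the transaction with the largest ticket on a committed cycle. It must be late, since \Aria{} would abort it. Its predecessor on the cycle is then a late in-neighbor. That predecessor has a late out-neighbor, so it aborts. Hence the rule is sound.

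For type $(a,b,0)$, late tickets contribute $s^{a+1}(1-s)^b$ to the commit probability. Under \Aria{} they contribute at most $s^{a+1}/(a+1)+s^{b+1}/(b+1)\le\frac56s^{a+1}$. The new rule is better once $s$ is small enough that $(1-s)^b>\frac56$.
\end{proof}

By \cref{thm:main}, every such gain is offset on a fair workload by losses on other types.

\section{Beyond Pairwise Rules}
\label{sec:pivot}

Suppose that a transaction may see, for each item it accesses, the tickets of that item's readers and writers, though not the item's name. On batches in which items correspond one-to-one to arcs, with one reader and one other writer each, this is just the pairwise view. The preceding bounds therefore apply on those batches. When many transactions meet on the same item, a rule of this kind can do much better.

\subsection{Protocol Model}

Aria keeps two \emph{reservations} for each item $x$: the smallest ticket $\rho(x)$ of a reader and the smallest ticket $\omega(x)$ of a writer. A missing reservation has value $\infty$. Transaction $t$ has a RAW dependency exactly when $\omega(x)<\tau(t)$ for some $x\in R_t$. It has a WAR dependency exactly when $\rho(x)<\tau(t)$ for some $x\in W_t$.

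We compare the two reservations of an item with each other. Define
\[
\lo(x)=\begin{cases}\omega(x)&\text{if }\rho(x)\le\omega(x),\\-\rho(x)&\text{otherwise,}\end{cases}
\qquad
\hi(x)=\begin{cases}\omega(x)&\text{if }\rho(x)<\omega(x),\\-\rho(x)&\text{otherwise.}\end{cases}
\]
Then $\hi(x)\le\lo(x)$, with equality unless $\rho(x)=\omega(x)$. We will place additional readers of $x$ before position $\hi(x)$, and additional writers after position $\lo(x)$.

\begin{definition}[\Pivot{}]
\Pivot{} commits every transaction that \Aria{} commits. It also commits, or \emph{rescues}, every other transaction $t$ that satisfies
\begin{equation}
\label{eq:rescue}
\max_{x\in W_t}\lo(x)<\min_{y\in R_t}\hi(y).
\end{equation}
\end{definition}

The decision takes $O(|R_t|+|W_t|)$ table lookups and does not depend on any other decision.

\subsection{Order Construction}

We assign a real position $\theta(t)$ to each committed transaction.
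\begin{itemize}
\item If \Aria{} commits $t$, let $\theta(t)=-\tau(t)$ when $t$ has a RAW dependency, and $\theta(t)=\tau(t)$ otherwise.
\item If $t$ is rescued, let $\theta(t)$ be any real number strictly between the two sides of \eqref{eq:rescue}.
\end{itemize}
The first clause is the order that Hoshino et al.~\cite{CV} found for Aria, written in coordinates. The second inserts the rescued transactions into that order.

\subsection{Soundness}

\begin{theorem}[\Pivot{} Soundness]
\label{thm:pivot-sound}
On every batch with distinct tickets, the set committed by \Pivot{} is serializable and contains the set committed by \Aria{}.
\end{theorem}

\begin{proof}
The containment holds by definition. We first locate the transactions committed by \Aria{} relative to an item $x$.
\begin{itemize}
\item \emph{A reader $u$ of $x$ has $\theta(u)\le\lo(x)$.} Suppose that $\rho(x)\le\omega(x)$. Either $\theta(u)<0$, or $u$ has no RAW dependency and $\theta(u)=\tau(u)\le\omega(x)$. If instead $\omega(x)<\rho(x)$, then $u$ has a RAW dependency, and $\theta(u)=-\tau(u)\le-\rho(x)$.
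\item \emph{A writer $v$ of $x$ has $\theta(v)\ge\hi(x)$.} If $\rho(x)<\omega(x)$, then $v$ has a WAR dependency and hence no RAW dependency, so $\theta(v)=\tau(v)\ge\omega(x)$. Suppose that $\omega(x)\le\rho(x)$. Either $\theta(v)>0$, or $v$ has a RAW dependency and hence no WAR dependency. In the latter case $\theta(v)=-\tau(v)\ge-\rho(x)$.
\end{itemize}
Now let $u\to v$ be an arc between committed transactions, with $x\in R_u\cap W_v$.
\begin{itemize}
\item If both are rescued, then $\theta(u)<\hi(x)\le\lo(x)<\theta(v)$.
\item If only $u$ is rescued, then $\theta(u)<\hi(x)\le\theta(v)$.
\item If only $v$ is rescued, then $\theta(u)\le\lo(x)<\theta(v)$.
\item Suppose that neither is rescued. If $\tau(v)<\tau(u)$, then $u$ has a RAW dependency, and $\theta(u)=-\tau(u)<\theta(v)$. Otherwise $v$ has a WAR dependency, and $\theta(u)<\tau(v)=\theta(v)$.
\end{itemize}
So $\theta$ increases along every arc. The partial order defined by $\theta$, with $t_0$ placed first, satisfies the CV-rules.
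\end{proof}

\subsection{Commit Rate}

\begin{theorem}[High Contention]
\label{thm:pivot-rate}
Consider the uniform workload with $n$ transactions, $K$ items and shape $(\ell_r,\ell_w,0)$, where $\ell_r,\ell_w\ge1$. Put $\ell=\ell_r+\ell_w$ and $\gamma=1/\binom{\ell}{\ell_r}$.
\begin{enumerate}
\item Every sound pairwise rule has commit rate at most $2K/n$.
\item \Pivot{} has commit rate at least $\bigl(1-\ell^3/(2K)\bigr)\gamma$.
\item The largest serializable subset of the batch has expected size at most $\bigl(\gamma+\sqrt{K\ln K/(2n)}\bigr)n$.
\end{enumerate}
In particular, fix the shape and let $K\to\infty$ and $n/(K\ln K)\to\infty$. Then the rate of \Pivot{} and the offline optimum both tend to $\gamma$, and the best pairwise rate tends to zero.
\end{theorem}

\begin{proof}
\textbf{Pairwise rules.} The sum in \cref{cor:uniform} is at most $2/(p+\mu)$. Here $p+\mu$ is the probability of a given arc, which is at least $1/K$.

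\smallskip\noindent\textbf{\Pivot{}.} No transaction reads and writes the same item, so $\hi=\lo$ on every accessed item. Fix a transaction $t$, and let $\lo'$ be the value of $\lo$ in the batch without $t$. As a function of the reservations, $\lo$ is nonincreasing in $\rho$ and nondecreasing in $\omega$. Inserting $t$ can only decrease $\omega$ on $W_t$ and $\rho$ on $R_t$, and it changes nothing else. Hence $\lo\le\lo'$ on $W_t$ and $\hi=\lo\ge\lo'$ on $R_t$.

Sort the items by $\lo'$, breaking ties in a fixed way. This order is independent of the choices of $t$. Call $t$ \emph{good} if all of $W_t$ precedes all of $R_t$, and no two items of $t$ have the same finite value of $\lo'$.

Suppose that $t$ is good and that \Aria{} aborts it. Then some item of $W_t$ has another reader, and some item of $R_t$ has another writer. Therefore
\[
-\infty<\max_{x\in W_t}\lo'(x)\le\min_{y\in R_t}\lo'(y)<\infty.
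\]
Both middle values are finite, so the inequality between them is strict. Thus \eqref{eq:rescue} holds. It follows that \Pivot{} commits every good transaction.

All items with a given finite value of $\lo'$ are accessed by one transaction, so there are at most $\ell$ of them. A uniformly random pair of distinct items thus shares a finite value with probability at most $(\ell-1)/(K-1)\le\ell/K$. The set $R_t\cup W_t$ contains such a pair with probability at most $\ell^3/(2K)$. Given this set, $W_t$ consists of its first $\ell_w$ items with probability $\gamma$. This proves the second statement.

\smallskip\noindent\textbf{Offline optimum.} Take a serializable subset and give its members increasing real positions in a serial order. Within the subset, all readers of an item precede all its writers. So we can assign distinct real numbers to the items, each greater than the positions of the item's readers and less than those of its writers. In the resulting order of the items, $W_t$ precedes $R_t$ for every member $t$ of the subset.

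For each fixed order of the items, the number of transactions in the batch with this property has distribution $\mathrm{Bin}(n,\gamma)$. Let $Y$ be the maximum of these numbers over the $K!$ orders. By Jensen's inequality and Hoeffding's lemma, $e^{\lambda(\Ex Y-\gamma n)}\le K!\,e^{\lambda^2n/8}$ for all $\lambda>0$. Optimizing $\lambda$ gives $\Ex Y\le\gamma n+\sqrt{n\ln(K!)/2}$, and $\ln(K!)\le K\ln K$.
\end{proof}

For example, with one read and one blind write per transaction, \Pivot{} has commit rate at least $\frac12-\frac2K$ however large the batch is. This depends on removing the unique-write constraint: a protocol that keeps it commits at most $K/\ell_w$ transactions per batch.

\section{Related Work}
\label{sec:related}

\subsection{Batch Validation}

Aria is due to Lu et al.~\cite{Aria}. We take from Hoshino et al.~\cite{CV} the abstract model, the soundness of \Aria{} and its explicit order. Other protocols also avoid aborts on write-write conflicts. Harmony~\cite{Harmony} did so earlier, with a test that compares a transaction's identifier, the least identifier it has an arc to, and the greatest identifier it has an arc from. Within one batch that test is a pairwise rule, so our bounds apply to it. Harmony's deferred evaluation of update commands lies outside our model.

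Lantern~\cite{Lantern} and PDCC~\cite{PDCC} permit overlapping writes and recover further transactions by iterated propagation and by re-validation, respectively. Ding et al.~\cite{Ding} reorder a batch using its whole dependency graph. Such methods are not limited by our upper bounds. We know of no earlier result that bounds the commit rate of all pairwise rules.

\Pivot{} borrows the familiar idea of committing when per-item constraints leave a nonempty interval of timestamps, used for example in TicToc~\cite{TicToc}. What it adds is a way to obtain the constraints from Aria's reservations so that no commit of \Aria{} is lost. The constant $\gamma$ is the value of a random order for the corresponding ordering constraint problem, a standard baseline~\cite{GHMRC}.

\subsection{Acyclic Sets and One-Round Algorithms}

As a graph algorithm, \Aria{} is the random-permutation construction behind the bound of Akbari et al.~\cite{AGJS}, a directed version of the Caro--Wei bound that strengthens one of Gruber~\cite{Gruber}. Asgarli et al.~\cite{AFH} improve that bound by a second pass and by a variance argument. These results give lower bounds on the largest acyclic set. Ours give upper bounds on what one round can find.

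For independent sets, which correspond to batches with only mutual conflicts, one-round optimality follows by comparison with a clique; see Boppana et al.~\cite{BHR}. That comparison does not give a tight bound for one-way conflicts, because tournaments contain acyclic sets of unbounded size. Exact one-round optima can be hard to determine even in degree two, as recent work on 2-coloring cycles shows~\cite{Flin,Exact}.

\subsection{Techniques}

Breaking cycles by forbidding turns is classical in deadlock-free routing~\cite{GlassNi}, and the turns that \Aria{} forbids have the same form as those of up*/down* routing~\cite{Autonet}. The duplication of tickets in \cref{lem:turns} is the blow-up argument of extremal hypergraph theory~\cite{Erdos}. Encoding closed sets by antichains is standard, as are the rearrangement inequalities in \cref{lem:transfer}~\cite{HLP}. To our knowledge, the split bound of \cref{thm:splits} is new.

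\section{Conclusion}
\label{sec:conclusion}

With random tickets, Aria without its unique-write constraint is an optimal pairwise rule on fair workloads, and it is within a factor $7/5$ of every sound pairwise rule on all batches. Comparing the two reservations of each item gives a one-round rule that never commits less. That rule is asymptotically optimal on uniform workloads of reads and blind writes in the regime of \cref{thm:pivot-rate}.

Three questions remain. We do not know the best constant in \cref{thm:arbitrary}. We do not know whether \cref{cor:uniform} holds exactly for rules that see consecutive identifiers. Finally, we have not determined the best one-round rule that uses per-item information at moderate contention.

\end{document}
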